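# Lower bounds for strong branching in the computation of Steiner minimal trees in Euclidean $d$-space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst case of strong branching in Smith's branch-and-bound (B&B) scheme for the Euclidean Steiner problem, where nodes are pruned by their bounds alone. We give planar instances with $N$ terminals on which the Smith+ algorithm of Fampa and Anstreicher generates at least $(2N-5)!!/(6N^2)$ nodes, while Smith's original algorithm generates $O(N^2)$. Here $(2N-5)!!$ is the number of all full Steiner topologies.

We then consider every rule that uses exact child bounds and is *monotone*: it never selects a terminal when another has no more surviving children and strictly better bounds on them. If the incumbent is no longer than a minimal spanning tree, each such rule generates at least $3^{(N-7)/2}$ nodes on one family of planar instances, and at least $N^{(1/16-o(1))N}$ nodes on one family in $\mathbb R^3$. With best-first search, fixed terminal orders solve these families in $O(N^2)$ and $\exp(O(N^{15/16}\log N))$ nodes, respectively.

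## 1. Introduction

The Euclidean Steiner tree problem asks for a shortest network connecting $N$ given *terminals* in $\mathbb R^d$. The network may have additional vertices, called *Steiner points*, and an optimal network is a *Steiner minimal tree* (SMT). A *full Steiner topology*, or simply a topology, is a tree whose leaves are terminals and whose other vertices have degree three. There are $(2N-5)!!=1\cdot3\cdots(2N-5)$ topologies on $N$ terminals. If edges of length zero are allowed, every SMT is obtained by placing the Steiner points of one of them [6].

Smith [12] organized the topologies into a B&B tree whose root is the topology on the first three terminals. To branch at a topology $T$, one selects a missing terminal $p$. For each edge $e$ there is a child $T_{p,e}$, formed by subdividing $e$ and joining the new vertex to $p$. This *merge* cannot decrease the minimal length. A node may therefore be discarded when a lower bound on its length reaches the *incumbent* value $v$, the length of the best known tree on all terminals.

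Smith's algorithm selects the terminals in input order. The Smith+ algorithm of Fampa and Anstreicher [4] instead bounds the children of every missing terminal. It selects a terminal with the most eliminated children, and breaks ties by the largest sum of bounds over the remaining children. Both algorithms search depth-first, starting with the best child. In the experiments of [4] this strong branching reduced the number of nodes by large factors. Further computational improvements to Smith's scheme are described in [5,7,13].

We know of no earlier worst-case analysis of strong branching in this scheme. The closest results concern integer programming. Dey et al. [3] construct programs with small B&B trees on which every rule that branches only on fractional variables, including strong branching, needs an exponential tree. Balcan et al. [1] defeat weighted combinations of two scores by placing a few decisive variables among many distracting ones, an idea that our examples share. Exponential growth can also result from adding one cut [11] or slightly perturbing the scores [2]. These constructions are free to design the constraints. In Smith's scheme the relaxation is prescribed, every missing terminal is a candidate, and only the positions of the terminals can be chosen.

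In Section 2 we show that Smith+ can come within a factor $6N^2$ of complete enumeration on planar instances that Smith's algorithm solves with $O(N^2)$ nodes. This holds for any initial incumbent. In Sections 3 and 4 we show that exact child bounds and a better monotone rule cannot remove the difficulty. Assuming that the incumbent is no longer than a minimal spanning tree (MST), every monotone rule is exponential on planar instances for which a fixed order is quadratic. In $\mathbb R^3$ every such rule is superexponential on instances for which a fixed order is subexponential. These two lower bounds allow any search strategy, and the fixed orders use best-first search.

**Notation.** We write $z(T)$ for the minimal length of a tree with topology $T$, and $z^*$ for the length of an SMT on all terminals. The edge at a leaf is its *pendant edge*. A *cherry* is a pair of leaves with a common neighbor. The *restriction* of a topology to some of its leaves is the subtree spanning them, with vertices of degree two suppressed. Our lower bounds count only nodes with $z(T)<z^*$, and our upper bounds allow branching at all nodes with $z(T)\le z^*$, so the treatment of equality does not matter.

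## 2. A worst-case example for the Smith+ algorithm

The value $z(T)$ is the optimum of the following dual problem [4, Section 2]. Each edge carries a flow vector of norm at most one, and flow is conserved at the Steiner points. The objective is to maximize $\sum_c c^{T}x_c$, where $x_c$ is the flow arriving at terminal $c$.

Given an optimal flow $\bar x$ for $T$, Smith+ bounds a child by solving the child's dual with all but a few *free* edges fixed at $\bar x$. We need just one feature of the choice made in [4, Section 3]. If the merged edge is the pendant edge of $c$ and $\{c,c'\}$ is a cherry, then the three edges at the new Steiner point and the pendant edge of $c'$ are free.

**Lemma 1.** *If $\{c,c'\}$ is a cherry of $T$, then the Smith+ bound for merging $p$ with the pendant edge of $c$ is at least $z(T)+\|p-c\|-\|c-c'\|$.*

**Proof.** Let $u=(p-c)/\|p-c\|$. Set $x_p=u$, $x_c=-u$ and $x_{c'}=\bar x_c+\bar x_{c'}$, and put zero flow on the third edge at the new Steiner point. Conservation in $\bar x$ gives $\|x_{c'}\|\le1$, so the new flow is feasible. The objective increases by $\|p-c\|+(c'-c)^T\bar x_c$. □

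Consider the rhombus of side 5 with vertices
$$a_1=(4,0),\qquad b=(-4,0),\qquad k_\pm=(0,\pm3).$$
The topology with cherries $\{a_1,b\}$ and $\{k_+,k_-\}$ has length at least $8+6=14$. For the cherries $\{a_1,k_+\}$ and $\{b,k_-\}$, Melzak's construction [9] has equilateral points $\pm\omega$, where $\omega=(2+\tfrac32\sqrt3,\ \tfrac32+2\sqrt3)$. It gives a unique shortest tree $\Gamma$, with Steiner points $\pm4\sqrt3\,\omega/\|\omega\|^2$ and length
$$2\|\omega\|=2\sqrt{25+12\sqrt3}=13.53\ldots$$
The SMTs of the rhombus are thus $\Gamma$ and its mirror image.

Let $N\ge7$ and $\varepsilon=1/(10N^2)$. For $2\le i\le N-4$, place $a_i$ on $\Gamma$ at distance $(i-1)\varepsilon$ from $a_1$. Place $b'$ on $\Gamma$ at distance $\varepsilon$ from $b$. These distances sum to less than $0.1$, and $z^*$ is the length of $\Gamma$. The input order is
$$a_1,\ a_2,\ a_3,\ b,\ k_+,\ k_-,\ b',\ a_4,\ldots,a_{N-4}.$$
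We call $k_+$ and $k_-$ the *keys*.

**Theorem 2.** *On this instance, with depth-first search and any initial incumbent $v\in[z^*,\infty]$, Smith's algorithm generates at most $(N-2)^2+108$ nodes, and Smith+ generates at least*
$$\tfrac23(2N-7)(2N-11)!!\ \ge\ \frac{(2N-5)!!}{6N^2}$$
*nodes. The lower bound also holds if Smith+ uses larger sets of free edges, or exact child values.*

**Proof.** We begin with Smith+. Call a topology *stalled* if it contains $a_1,a_2,a_3$, at least one of $b,b'$, and no key, and if $b,b'$ form a cherry whenever both are present.

For a stalled $T$, put the Steiner point of that cherry, if any, at $b$ and all other Steiner points at $a_1$. This tree has length at most $8.1$. Each of its edges has an end at $a_1$ or $b$, at distance 5 from both keys. Hence
$$7.9\le z(T)\le8.1,\qquad z(T_{k_\pm,e})\le13.1<z^*\quad\text{for all }e.$$
A stalled node is therefore never discarded, and at such a node a key has no eliminated child.

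Suppose that $T$ is stalled and lacks a terminal other than a key. If one of $b,b'$ is missing, let $p$ be that terminal. Since $T$ has two disjoint cherries, it has a cherry among the $a_i$. Otherwise let $p$ be a missing $a_i$ and use the cherry $\{b,b'\}$. In both cases Lemma 1 gives a child of $p$ with bound at least $7.9+7.9-0.1=15.7$. Thus, when $v\le15.7$, Smith+ does not select a key at $T$.

At the root all children have length at most $8.1$, so none is eliminated. By Lemma 1 the bounds for $b$ and $b'$ are at least $7.8$, whereas all other bounds are at most $5.1$. Smith+ therefore selects $b$ or $b'$ and creates three stalled children.

Each of these children extends to a complete topology of length at most $15.1$. To see this, extend it to a stalled topology on all non-keys, placed as above, reroute the long edge through $k_+$, and join $k_-$ to its end at $a_1$. Every extension of a node is reachable whatever the order of insertion [4, Theorem 3]. So $v\le15.1$ once the first of the three subtrees has been searched.

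In the other two subtrees, no key is selected at a stalled node until all non-keys are present. There are $(2N-11)!!$ stalled topologies on the $N-2$ non-keys, and one third of them extend each child of the root. Two thirds of them are therefore generated. Each has $2N-7$ children, none of which is eliminated. This proves the lower bound. We used only the validity of the bounds and Lemma 1, so stronger child bounds give the same conclusion.

We turn to Smith's algorithm. Let $T_k$ be the topology induced by $\Gamma$ on the first $k+3$ terminals. A topology $T$ at depth $k\ge3$ contains the vertices of the rhombus, so $z(T)\ge z^*$. If equality holds, the subtree spanning those vertices is an SMT of the rhombus and all other edges have length zero. This SMT contains $a_2$, so it is $\Gamma$. The other terminals are then attached in their order along $\Gamma$, and $T=T_k$.

We claim that $T_1$ and $T_2$ are also strictly shorter than their siblings. The edge of $\Gamma$ at $a_1$ lies in the rhombus, so
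$$\|b-a_3\|^2\le64-\tfrac45\cdot32\varepsilon+4\varepsilon^2<(8-\varepsilon)^2.$$
Hence $z(T_1)<8+\varepsilon$. Each sibling of $T_1$ has length at least $8+\varepsilon$, as is seen by adding the distances within its two cherries. Next, $z(T_2)\le11.1$, by joining $k_+$ to the origin. Each sibling of $T_2$ has edge-disjoint paths from $b$ and $k_+$ to two of the $a_i$, and so has length at least $12.8$.

The first descent of the search thus follows $T_1,T_2,\ldots$ and finds $z^*$. No other node of depth at least three is branched on. The number of nodes is at most
$$1+3+15+105+\sum_{k=6}^{N-1}(2k-3)=(N-2)^2+108.\qquad\square$$

For $N=20$, Smith's algorithm generates at most 432 nodes and Smith+ generates more than $10^{17}$.

## 3. Monotone branching rules

Theorem 2 exploits the priority that Smith+ gives to a single eliminated child. We now allow other ways of comparing terminals. From here on all child values are exact, the search strategy is arbitrary, and **the incumbent value never exceeds the length of an MST**. A child *survives* if its value is less than $v$.

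At a given node, say that $p$ *dominates* $q$ if $q$ has a surviving child and the surviving children of $p$ can be mapped injectively to surviving children of $q$ of strictly smaller value. This adapts the dominance between binary variables used in [8]. A rule is *monotone* if it never selects a dominated terminal. It may choose among the other terminals in any way.

The Smith+ rule with exact values is monotone. So are the rules that maximize the sum, the minimum or the product of the gains $\min\{z(T_{p,e}),v\}-z(T)$, or any symmetric function of them that is strictly increasing in each argument. Gains capped in this way are studied for integer programs in [10].

Our instances consist of widely separated clusters joined by a nearly horizontal line. We first show that their topologies can be evaluated one cluster at a time.

For $u\in\mathbb R^d$, let $\xi(u)$ be its first coordinate and $u^\perp$ the vector of remaining coordinates. For a unit vector $g$, put $f_g(u)=\|u\|-g^Tu$. Write $f=f_{g_0}$, where $g_0=(1,0,\ldots,0)$. If $\xi(u)>0$ then $f(u)=\|u^\perp\|^2/(\|u\|+\xi(u))$, so
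$$\frac{\|u^\perp\|^2}{2\|u\|}\le f(u)\le\frac{\|u^\perp\|^2}{2\xi(u)}.\tag{1}$$
The function $f_g$ is nonnegative, subadditive and at most $2\|u\|$. Regard the edges of a path from $p$ to $q$ as vectors in the direction of travel. For any division of these edges into classes $P$ and $P'$, it follows that
$$\sum_{e\in P}f_g(e)+\sum_{e\in P'}\|e\|\ \ge\ \tfrac12f_g(q-p).\tag{2}$$

A *site piece* is a topology on at least one terminal and two formal leaves $W$ and $E$. A *head piece* is a topology on at least two terminals and one formal leaf $W$. In a placement of the Steiner points, each ordinary edge costs its length. An edge from $W$ to a Steiner point $s$ costs $\xi(s)$, and an edge from $E$ to $s$ costs $-\xi(s)$. Let $\lambda(\tau)$ be the minimal cost of the piece $\tau$.

The *spine* of a site piece is the path directed from $W$ to $E$. The cost of a placement equals
$$\sum_{e\text{ on the spine}}f(e)+\sum_{e\text{ off the spine}}\|e\|\ \ge0,\tag{3}$$
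where the sums are over ordinary edges. For a head piece we take a spine from $W$ to any terminal $h$ and add $\xi(h)$ to (3). Each Steiner point is joined to a terminal by edges off the spine, so the minimum is attained.

A site piece is *sorted* if its terminals are attached to distinct vertices of the spine in increasing order of $\xi$. Suppose that the first coordinates of its terminals differ pairwise by at least $\delta>0$. An unsorted piece has terminals $p,q$ with $\xi(q)\le\xi(p)-\delta$ such that the path from $p$ to $q$ uses spine edges only in their forward direction. By (2) and (3),
$$\lambda(\tau)\ge\delta\quad\text{for every unsorted }\tau.\tag{4}$$

Now take a finite *head* $H$ with two distinguished points $h_1,h_2$, and *sites* $S_1,\ldots,S_m$ of $M$ points each. For a large parameter $D$, put
$$t_i=(-D^4-iD^2,\ i^2D,\ 0,\ldots,0),\qquad 1\le i\le m+1.$$
The instance consists of $H$, the translates $S_i+t_i$, and the point $w=t_{m+1}$. Their terminals have *index* $0$, $i$ and $m+1$, respectively. The root is on $w,h_1,h_2$.

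Let $T$ contain the root terminals, and let $I=\{0=i_0<i_1<\cdots<i_r=m+1\}$ be the set of indices present. Call $T$ *aligned* if, for each $k\ge1$, some edge separates the terminals of index at least $i_k$ from the rest. These edges are the *bridges*, and they lie in order on the path from $w$ to $h_1$.

Cutting the bridges leaves $w$, a head piece $\tau_0$, and a site piece $\tau_i$ for each site present. In each piece the bridge toward $w$ becomes the edge at $W$, and the other bridge, if any, becomes the edge at $E$. Pieces are evaluated in untranslated coordinates. Define
$$\Phi(I)=\tfrac12\sum_{k=2}^{r}(i_k-i_{k-1})(i_k+i_{k-1})^2,\qquad \Lambda(T)=\Phi(I)+\sum_i\lambda(\tau_i).$$
Adding an index $j$ between consecutive indices $i<k$ increases $\Phi$ by $(j-i)(k-j)(k-i)/2$ if $i>0$, and by $(k-j)(j+k)^2/2$ if $i=0$. In both cases the increase is at least 1.

**Lemma 3.** *Let $\ell_D=-\xi(w)$. As $D\to\infty$, the difference $z(T)-\ell_D$ tends to $\Lambda(T)$ if $T$ is aligned, and to infinity otherwise. An MST has length $\ell_D+O(1)$.*

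**Proof.** Every hyperplane $\xi=\text{const}$ between $w$ and $h_1$ is crossed by an edge. If a bridge is lacking, then every such hyperplane in the corresponding gap is crossed by at least two edges. In that case $z(T)\ge\ell_D+D^2-O(1)$.

Let $T$ be aligned, and consider placements in which every Steiner point is within $O(1)$ of the terminals of its piece. Direct the bridges toward the head. By (1), a bridge $e$ between indices $0<i<j$ has $f(e)=(j-i)(i+j)^2/2+o(1)$, and the bridge at the head has $f(e)=o(1)$. The first coordinates of the bridges sum to $\ell_D$ plus the costs of all edges at formal leaves. The total length is therefore $\ell_D+\Phi(I)+o(1)$ plus the costs of the pieces. Optimal placements of the pieces give $z(T)\le\ell_D+\Lambda(T)+o(1)$.

In a shortest tree for $T$, the path from $w$ to $h_1$ has length at least $\ell_D-O(1)$. The other edges thus have total length $O(1)$, and they join every Steiner point to a terminal of its own piece. The preceding calculation applies and gives the reverse inequality.

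Finally, joining consecutive clusters by single edges and using a star within each cluster gives a spanning tree of length $\ell_D+O(1)$. □

There are finitely many topologies. We can therefore fix $D$ so large that every non-aligned topology is longer than an MST, and $\Lambda(T)<\Lambda(T')$ implies $z(T)<z(T')$ for aligned topologies. Let $\lambda^*(H)$ and $\lambda^*(S_i)$ be the least values of pieces on all of $H$ and $S_i$, and put
$$\Lambda^*=\Phi(\{0,\ldots,m+1\})+\lambda^*(H)+\sum_i\lambda^*(S_i).$$
Then only aligned children survive, and
$$\Lambda(T)<\Lambda^*\Rightarrow z(T)<z^*,\qquad \Lambda(T)>\Lambda^*\Rightarrow z(T)>z^*.\tag{5}$$

Let $\mu_i$ be the largest value of $\lambda$ over pieces on subsets of $S_i$. Designate a nonempty subset of $H\setminus\{h_1,h_2\}$ as the *keys*. Let $\mathcal F$ be a family of head pieces without keys that includes the piece on $W,h_1,h_2$.

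**Theorem 4.** *Suppose that the following conditions hold for some $0<\gamma<1$.*

*(a) Every merge of a site terminal into a piece of its site increases $\lambda$ by more than $\gamma$.*

*(b) If $\tau\in\mathcal F$ and $p\in H$ is a missing non-key, then $\tau_{p,e}\in\mathcal F$ for some $e$.*

*(c) If $\tau\in\mathcal F$ and $q$ is a key, then either $\lambda(\tau_{q,e})\le\lambda(\tau)+\gamma$ for at least $2M-1$ edges $e$, or some missing $p\in H$ has $\lambda(\tau_{p,e})>\lambda(\tau_{q,e})$ for all $e$.*

*(d) $\lambda(\tau_{q,e})+\sum_i\mu_i<\lambda^*(H)$ for all $\tau\in\mathcal F$, keys $q$ and edges $e$.*

*If the incumbent is no longer than an MST, then every monotone rule generates at least $((2M-1)!!)^m$ nodes.*

**Proof.** Let $T$ be aligned, with head piece in $\mathcal F$. The aligned children of a terminal whose cluster is present correspond to the edges of that cluster's piece. A terminal of an absent site has exactly one aligned child, obtained from the bridge that passes over the site.

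By (d) and (5), every aligned child of a key $q$ has value less than $z^*$. These children all survive, and $T$ itself is never discarded.

We claim that $q$ is dominated if a site terminal is missing. In the second case of (c), match the children of $p$ and $q$ edge by edge. In the first case, take any missing site terminal. It has at most $2M-1$ aligned children. Each has $\Lambda>\Lambda(T)+\gamma$, by (a) or by the increase in $\Phi$. They can be matched to the $2M-1$ children of $q$ given by (c). This proves the claim.

Fix any complete pieces $\sigma_1,\ldots,\sigma_m$ for the sites, and descend from the root as follows. When the rule selects a terminal of site $i$, take the aligned child whose piece is a restriction of $\sigma_i$. When it selects a non-key in $H$, take the child given by (b). By the claim, no key is selected before all sites are complete. We therefore reach a generated node with site pieces $\sigma_1,\ldots,\sigma_m$. Each $\sigma_i$ has $M+2$ leaves and can be chosen in $(2M-1)!!$ ways. □

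## 4. Lower bounds for all monotone rules

Our first application places the keys near a Steiner point with three long edges. The tree can reach any one key at very little cost, but it cannot reach all of them cheaply.

**Theorem 5.** *For every odd $N\ge9$ there is a planar instance on which every monotone rule, with exact child values and an incumbent no longer than an MST, generates at least $3^{(N-7)/2}$ nodes. From the same root, a fixed order with best-first search generates $O(N^2)$ nodes.*

**Proof.** Let $m=(N-7)/2$, $M=2$, $r_i=2^{-i}/100$ and $S_i=\{(0,0),(4r_i,3r_i)\}$. Put
$$R=64/r_m,\qquad\gamma=16/R=r_m/4,\qquad g_{1,2}=(\tfrac12,\pm\tfrac{\sqrt3}{2}).$$
The head consists of $h_1=Rg_1$, $h_2=Rg_2$ and the four keys $(0,1),\ldots,(0,4)$. The family $\mathcal F$ contains only the piece $\tau$ on $W,h_1,h_2$, so (b) is vacuous.

A site piece with one terminal has value zero. Each of the three complete pieces on $S_i$ has value at least $r_i/2$, by (2) and (3). Its value is at most $5r_i$, by placing both Steiner points at one terminal. Thus (a) holds and $\sum_i\mu_i<1/20$.

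Since $g_1+g_2=g_0$, every point $s$ satisfies $\xi(s)+\|h_1-s\|+\|h_2-s\|\ge2R$. Hence $\lambda(\tau)\ge2R$. For a key $q$ we have $\|h_j-q\|\le R-g_j^Tq+\|q\|^2/(2R)$. Placing both Steiner points at $q$ gives $\lambda(\tau_{q,e})\le2R+\gamma$ for all three edges, which proves (c).

In a piece on all of $H$, the subtree spanning $W,h_1,h_2$ has three arms. Direct them away from $W$ and associate with them $g_0,g_1,g_2$, respectively. The cost is $2R$, plus $f_{g_j}(e)$ for each ordinary edge of arm $j$, plus the lengths of the edges off the arms. Two keys are attached to the same arm. Their difference is vertical, of length at least one, so (2) gives
$$\lambda^*(H)\ge2R+\tfrac12\bigl(1-\tfrac{\sqrt3}{2}\bigr)>2R+\tfrac1{16}.$$
Since $\gamma+1/20<1/16$, condition (d) holds. Theorem 4 gives $3^m$ nodes.

For the fixed order, insert the keys, then one terminal of each site, and then the second terminals of $S_1,\ldots,S_m$ in turn. Best-first search branches only at nodes with $z(T)\le z^*$. These are aligned and satisfy $\Lambda(T)\le\Lambda^*$, by (5).

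Suppose that such a node contains the second terminals of exactly $S_1,\ldots,S_j$, with $j\ge1$. The sorted complete piece on $S_i$ has value at most $f((4r_i,3r_i))=r_i$. Consequently
$$\sum_{i\le j}\bigl(\lambda(\tau_i)-\lambda^*(S_i)\bigr)\le\sum_{i>j}r_i<r_j.$$
By (4), an unsorted piece would contribute at least $3r_i\ge3r_j$ to the left side. So all site pieces are sorted. At every depth, a node that is branched on is therefore determined by its head piece. There are at most $9!!=945$ such nodes per depth, each with fewer than $2N$ children. □

For a superexponential bound the sites must grow, so the keys need many inexpensive children. We obtain these from topologies with many long, nearly parallel paths passing near the keys. The ends of the paths are terminals called *pins*. They are arranged so that some pin dominates the keys until all the paths are in place.

Let $M$ be a sufficiently large integer, and put
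$$m=M^{15},\qquad L=3M^{14},\qquad\gamma=M^{-8}/40.$$
Every site is a copy of
$$S=\{p_j=(j/M^2,\ j/M^3,\ j^2/M^4):1\le j\le M\}\subset\mathbb R^3.$$
The head consists of the following points:

- the *right pins* $(L,j,0)$, for $1\le j\le M$;
- the *left pins* $(0,16M^2+j,0)$, for $1\le j\le M-1$;
- the keys $(i,j,0)$, for integers $L/3\le i\le2L/3$ and $1\le j\le12M$.

We take $h_1$ to be a left pin and $h_2$ to be a right pin.

**Lemma 6.** *Every piece on a subset of $S$ has value at most 1, and $\lambda^*(S)\le3M^{-3}$. Condition (a) holds.*

**Proof.** The diameter of $S$ is at most $1/M$, so placing all Steiner points at one terminal costs at most 1. By (1), the sorted complete piece has value at most
$$\sum_{j<M} f(p_{j+1}-p_j)\le M\cdot\frac{5M^{-6}}{2M^{-2}}\le3M^{-3}.$$

Merge $p_k$ into a piece $\tau$, and take an optimal placement of the result. Let $Q$ be the path between $p_k$ and another terminal, directed so that it uses spine edges forward. Its length $|Q|$ is $\sum_{e\in Q}f(e)$ plus its change in $\xi$. By (3), $|Q|\le2+1/M\le3$.

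The affine function $\psi(u)=M^4u_3-2kM^3u_2+k^2$ satisfies $\psi(p_j)=(j-k)^2$. The half-space $\psi\ge1$ thus contains all other terminals of the site, and its distance from $p_k$ is at least $\eta=1/(\sqrt5M^4)$.

Project all vertices onto this half-space. First coordinates are unchanged, so the edges at $W$ and $E$ keep their costs. For an ordinary edge $e$, let $\delta_e$ be the absolute difference between the distances of its ends from the half-space. Its new length is at most $(\|e\|^2-\delta_e^2)^{1/2}$. Since $\sum_{e\in Q}\delta_e\ge\eta$, the Cauchy–Schwarz inequality shows that the cost falls by at least
$$\sum_{e\in Q,\ e\ne0}\frac{\delta_e^2}{2\|e\|}\ \ge\ \frac{\eta^2}{2|Q|}\ \ge\ \frac1{30M^8}\ >\ \gamma.$$
Deleting the projected leaf $p_k$ and suppressing its neighbor gives a placement of $\tau$ without increasing the cost. □

The *left leaves* are the left pins and $W$, and the *right leaves* are the right pins. Each side has $M$ leaves in all. Let $\mathcal F$ consist of the head pieces without keys whose leaves can be divided into *pairs* and *unpaired* pins as follows. Each pair is a cherry with one left and one right leaf, one pair contains $W$, and all unpaired pins are on the same side. The root piece belongs to $\mathcal F$.

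**Lemma 7.** *For sufficiently large $M$, conditions (b), (c) and (d) hold.*

**Proof.** For (b), let $p$ be a missing pin. If the opposite side has an unpaired pin, merge $p$ with its pendant edge to form a new pair. Otherwise merge $p$ with an edge that is not pendant at a paired leaf. Such an edge exists because there are at least three leaves.

Suppose that a head piece has $k$ edge-disjoint paths directed from left leaves to right leaves, one of them starting at $W$. Then each placement has cost
$$kL+\sum_{e\text{ on the paths}}f(e)+\sum_{e\text{ off the paths}}\|e\|,\tag{6}$$
with sums over ordinary edges. Let $\tau\in\mathcal F$ have $j$ pairs, and let $q$ be a key. The pairs give $j$ such paths, which persist after any merge. We distinguish two cases.

*Case 1: There is no unpaired pin.* By (6), $\lambda(\tau)\ge jL$. Placing all Steiner points at $q$ and using (1) gives, for every $e$,
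$$\lambda(\tau_{q,e})\le jL+O(M^5/L)\le jL+\gamma.$$
If $j=M$, then $\tau$ has $4M-3$ edges and the first alternative of (c) holds.

If $j<M$, let $p$ be a missing right pin. In $\tau_{p,e}$, follow a path from $p$ until it first meets the path of a pair, and continue to the right pin $p'$ of that pair. Since $f(p'-p)\ge1$, (2) and (6) give $\lambda(\tau_{p,e})\ge jL+1/2$. The second alternative holds.

*Case 2: There is an unpaired pin $c$.* Call its side *near* and the other side *far*. Exactly $j\le M-1$ far leaves are present, so some far pin $p$ is missing. We show that $\lambda(\tau_{p,e})>\lambda(\tau_{q,e})$ for every $e$. Placing all Steiner points at $c$ gives
$$\lambda(\tau_{q,e})\le jL+2L/3+O(M^3)<(j+1)L.\tag{7}$$

Suppose first that $e$ is not the pendant edge of a far leaf. If $e$ belongs to the path of no pair, add the path between $p$ and $c$ to the $j$ paths. If $e$ is pendant at the near leaf of a pair, join that leaf to $p$ and its former partner to $c$. Either way $\tau_{p,e}$ has $j+1$ paths as in (6), and (7) gives the desired inequality.

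Now suppose that $e$ joins a far leaf $t$ to a Steiner point $u$. Let $s$ be the new Steiner point of $\tau_{p,e}$. Placing $s$ at $p$ and all other Steiner points at $c$ shows that
$$\lambda(\tau_{p,e})\le jL+M^2+M+O(M^5/L)\le jL+2M^2.$$
Take an optimal placement of $\tau_{p,e}$. The path from $u$ to $c$ shares no edge with the paths of the pairs, so (6) gives $\|u-c\|\le2M^2$. Thus $q$ lies horizontally between $u$ and the far side, at horizontal distance at least $L/4$ from each.

Replace $p$ by $q$ and move $s$ to $q$, obtaining a placement of $\tau_{q,e}$. Let $A$ and $B$ be the total costs of the three edges at $s$ before and after this change. It suffices to prove $A>B$.

If $t$ is a pin, apply (2) with $g=\pm g_0$ to the path $p,s,t$. This gives $A\ge|\xi(t-u)|+1/2$, whereas (1) gives $B\le|\xi(t-u)|+O(M^4/L)$.

If $t=W$, then $c$ is a right pin, and
$$\|(u-p)^\perp\|\ge13M^2,\qquad\|u-p\|\le2L,\qquad\|(u-q)^\perp\|\le3M^2.$$
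By (1) and (2),
$$A\ge\xi(u)+\tfrac12f(u-p)\ge\xi(u)+\frac{169M^4}{8L},\qquad B=\xi(u)+f(u-q)\le\xi(u)+\frac{18M^4}{L}.$$
Again $A>B$, which completes the proof of (c).

In both cases we found $\lambda(\tau_{q,e})\le ML+\gamma$, and Lemma 6 gives $\sum_i\mu_i\le m=ML/3$. There are at least $4ML$ keys. The open balls of radius $1/2$ about them are disjoint and lie in $\xi>0$. In any placement of a complete head piece, each ball contains length at least $1/2$ of ordinary edges. If the edge at $W$ has negative cost, the ordinary edges have at least a compensating length in $\xi<0$. Therefore $\lambda^*(H)\ge2ML$, and (d) follows. □

**Theorem 8.** *For infinitely many $N$ there is an instance in $\mathbb R^3$ on which every monotone rule, with exact child values and an incumbent no longer than an MST, generates at least $N^{(1/16-o(1))N}$ nodes. From the same root, a fixed order with best-first search generates $\exp(O(N^{15/16}\log N))$ nodes.*

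**Proof.** We have $|H|=O(M^{15})$ and $N=M^{16}+O(M^{15})$. By Theorem 4 and Lemmas 6 and 7, every monotone rule generates at least
$$((2M-1)!!)^m\ge(M!)^m=N^{(1/16-o(1))N}$$
nodes.

For the fixed order, insert the rest of the head, then one terminal of each site, and then the remaining terminals. At each depth there are at most $(2|H|)^{|H|}=\exp(O(m\log M))$ head pieces. Until every site is represented, an aligned node is determined by its depth and its head piece.

After that, (5) and Lemma 6 show that a node which is branched on satisfies
$$\sum_{i=1}^m\lambda(\tau_i)\le m\lambda^*(S)\le3mM^{-3}.$$
By (4), each unsorted piece contributes at least $M^{-2}$, so at most $3m/M$ pieces are unsorted. At a given depth the site pieces can thus be chosen in at most
$$2^m\bigl((2M)^M\bigr)^{3m/M}=\exp(O(m\log M))$$
ways. There are fewer than $N$ depths, and each node has fewer than $2N$ children. Since $m\le N^{15/16}$, the result follows. □

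## 5. Conclusion

Strong branching in Smith's scheme can turn a quadratic search into one within a polynomial factor of complete enumeration, already in the plane. With an incumbent no longer than an MST, no monotone rule based on exact child values has a $2^{O(N)}$ worst case in any dimension $d\ge3$. Such a guarantee would require an additional pruning test, or a rule that sometimes selects a dominated terminal.

These are worst-case examples, and they do not conflict with the gains observed in [4]. We have not optimized the exponent $1/16$. We do not know whether every monotone rule is superexponential in the plane.
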